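# The infinite-width limit of surrogate gradient learning in spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks are usually trained by backpropagation through time with a surrogate derivative. The surrogate gradient neural tangent kernel (SG-NTK) was proposed as a theory of this method. It has been derived only for smooth feedforward networks, which have no hard threshold, no recurrence and no reset.

We determine the infinite-width limit of any fixed number of training steps for deep recurrent networks of deterministic leaky integrate-and-fire neurons, assuming generic inputs and a non-degenerate error sequence. The limit is the sum of an explicit kernel term and a nonlinear hysteresis term. Wide spiking networks are therefore not kernel methods in general, although their weights barely move. Vanishingly small noise removes both the hysteresis and the assumption on the errors. The kernel differs from the one obtained by smoothing the threshold: we give a network for which smoothing predicts exponential convergence, while the training error grows exponentially.

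## 1 Introduction

A spiking neuron integrates its input, fires when its potential passes a threshold, and is then reset. In discrete time, the spikes are piecewise constant functions of the weights, so their gradients carry no information. Surrogate gradient learning (SGL) runs backpropagation through time anyway, with a bump function in place of the derivative of the threshold (Zenke and Ganguli, 2018; Neftci et al., 2019).

Eilers, Memmesheimer and Goedeke (2024) proposed to study SGL through the neural tangent kernel (NTK). For smooth feedforward networks they derived the SG-NTK, which pairs the true Jacobian with the surrogate one. They then let the activation tend to a step and conjectured that the resulting kernel describes networks with hard thresholds. Spiking networks motivate their work, with a step function standing in for the neuron.

This paper treats the spiking networks themselves, and finds that the reset changes the answer. At width $n$, learning in the first layer is carried by about $\sqrt n$ neurons that lie within $n^{-1/2}$ of a threshold. When such a neuron gains a spike, the reset shifts its later potentials by an amount of order one, and its surrogate gradient jumps. The learning rule is thus discontinuous exactly where it affects the output.

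### 1.1 Contribution

- Theorem 2.1 gives the infinite-width training dynamics of leaky integrate-and-fire (LIF) networks of any depth, with or without recurrence. Thresholds are hard, all weights are trained, and the reset may be detached from the backward pass or included in it.
- Corollary 2.2 gives conditions under which the limit is kernel regression and training succeeds. It also shows that a narrow surrogate enters the kernel only through its height at the threshold.
- Theorem 3.1 shows that in general no kernel describes the limit, even as the learning rate tends to zero.
- Theorem 3.2 shows that smoothing the threshold can produce a kernel of the wrong sign.

All proofs are in the appendix.

### 1.2 Related work

**The neural tangent kernel.** Kernel limits of training go back to Jacot et al. (2018) and Lee et al. (2019). Yang and Littwin (2021) cover general architectures, and Mosig García (2026) adds rates. These results need regular activations. The master theorem of Yang (2020) allows discontinuities, but it gives limits of averages over neurons, whereas the output here is $\sqrt n$ times such an average.

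Our proof uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), with orthonormalized queries as in Li and Wei (2022). Spike vectors from different training steps become linearly dependent in the limit, at several different scales. Appendices B–D develop the estimates needed to handle this.

**Surrogate gradient learning.** Yin et al. (2019), Jeong et al. (2025) and Ying (2026) give guarantees for two-layer networks with binary activations. Eamaz (2027) proves exact fitting for deep networks with rounded activations, in a regime where the readout does the fitting. None of these models has a reset.

Zenke and Vogels (2021) found numerically that the scale of the surrogate matters more than its shape. Gygax and Zenke (2024) showed in a small network that a surrogate gradient can oppose the true one. Measuring sensitivity by flipping one discrete event and following its consequences is also the idea behind stochastic automatic differentiation (Arya et al., 2022).

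## 2 Theoretical results

### 2.1 Notation and NTK parametrization

The network has $L$ layers of $n$ neurons and runs for $T$ time steps on $N$ input sequences $(x^i_t)_{t\le T}$ in $\mathbb R^{n_0}$. A *node* is a triple $\alpha=(i,l,t)$ of input, layer and time. The *causal order* sorts nodes by $t$, then $l$, then $i$. Each node carries a current $h_\alpha$, a potential $u_\alpha$ measured from the threshold, and spikes $s_\alpha$, all in $\mathbb R^n$.

There is an $n\times n$ weight matrix from $(i,l-1,t)$ to $(i,l,t)$ for each $l\ge2$. Any layer may also have a recurrent matrix from $(i,l,t-1)$ to $(i,l,t)$. These matrices are shared over $i$ and $t$. For each such matrix $W$, put $(E_W)_{\alpha\alpha'}=1$ if $W$ carries the spikes of $\alpha'$ to $\alpha$, and $0$ otherwise. In the first case $\alpha'$ is a *source* of $\alpha$. Matrices indexed by nodes act on the node index.

Let $x_\alpha=x^i_t$ in the first layer and $x_\alpha=0$ elsewhere. The forward pass is
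$$h_\alpha=Ux_\alpha+n^{-1/2}\sum_W W(E_Ws)_\alpha,\qquad u=\Lambda h-\Gamma s-\vartheta,\qquad s=\mathbf 1\{u>0\},\tag{1}$$
where, for fixed $i$ and $l$,
$$(\Lambda h)_t=\sum_{t'\le t}\beta^{t-t'}h_{t'},\qquad(\Gamma s)_t=\rho_l\sum_{t'<t}\beta^{t-1-t'}s_{t'}.$$
This is the LIF neuron with leak $\beta\in[0,1]$, threshold $\vartheta$ and subtractive reset $\rho_l\ge0$.

The output is $f_i=n^{-1/2}\sum_tc_t\langle a,s_{(i,L,t)}\rangle$, with fixed $c_t\ne0$. We extend $c$ to all nodes by zero below layer $L$. Let $O_{i\alpha}=c_\alpha$ if $\alpha$ belongs to input $i$, and $O_{i\alpha}=0$ otherwise. All entries of $U$, $a$ and the matrices $W$ start as independent standard Gaussians.

With surrogate derivative $\tilde\sigma$, the backward pass is
$$e_\alpha=c_\alpha a+n^{-1/2}\sum_WW^\top(E_W^\top\delta)_\alpha,\qquad\delta_t=\beta\delta_{t+1}+\tilde\sigma(u_t)\,(e_t-\kappa\rho_l\delta_{t+1}),\tag{2}$$
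with $\delta_{T+1}=0$. The choice $\kappa=0$ detaches the reset, and $\kappa=1$ differentiates through it. Coordinatewise, the second equation reads $\delta=G(u)e$ for a bounded Lipschitz matrix function $G$.

Fix labels $y_i$ and learning rates $\eta^k_i\ge0$ for the steps $k<K$. A zero rate describes a test input or an input outside the minibatch. The *errors* and *cumulative errors* are
$$r^k_i=\eta_i^k(y_i-f_i^k),\qquad R^k=\sum_{j<k}r^j.$$
We write $r_\alpha=r_i$ for $\alpha=(i,l,t)$, and $\operatorname{diag}(r)$ for the corresponding diagonal matrix on nodes. One step of SGL on the squared loss is
$$\Delta a=n^{-1/2}\sum_\alpha r_\alpha c_\alpha s_\alpha,\qquad\Delta U=n^{-1/2}\sum_\alpha r_\alpha\delta_\alpha x_\alpha^\top,\qquad\Delta W=n^{-1}\sum_\alpha r_\alpha\delta_\alpha(E_Ws)_\alpha^\top.\tag{3}$$

We assume throughout:

- **(A1)** $\tilde\sigma$ is Lipschitz, tends to $0$ at $\pm\infty$, and satisfies $\tilde\sigma(0)>0$.
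- **(A2)** Among the filtered inputs $z_\alpha=(\Lambda x)_\alpha$ of the first layer, every set of at most three is linearly independent, and no two are orthogonal.

Assumption (A2) holds for almost all inputs if $n_0\ge3$.

We also consider a *dithered* network. At every step it adds fresh Gaussian noise of standard deviation $n^{-\chi}$ to all first-layer currents, for a fixed $\chi\in(0,\frac12)$.

A node is *driven* if it has no source and receives no dither. Without dither, the driven nodes are all first-layer nodes if that layer is feedforward, and its nodes with $t=1$ if it is recurrent.

### 2.2 The infinite-width limit at initialization

In this subsection and the next, $h,u,s,e,\delta$ have one real coordinate per node. Put $(\Sigma_x)_{\alpha\alpha'}=\langle x_\alpha,x_{\alpha'}\rangle$ and $\mathcal E(M)=\sum_WE_WME_W^\top$.

Let $h\sim\mathcal N(0,\Sigma)$ and $e\sim\mathcal N(0,\Pi)$ be independent. Obtain $u,s$ from $h$ as in (1), and set $\delta=G(u)e$. The covariances are defined recursively, in causal and reverse causal order, by
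$$S=\mathbb E[ss^\top],\qquad\Sigma=\Sigma_x+\mathcal E(S),\qquad\Pi=cc^\top+\sum_WE_W^\top\,\mathbb E[\delta\delta^\top]\,E_W.\tag{4}$$

For a node $b$, the *threshold measure* is the finite measure
$$\mu_b=\lim_{\lambda\downarrow0}\,(2\lambda)^{-1}\,\mathbb P(h\in\cdot\,,\ |u_b|\le\lambda).$$
It is supported on finitely many pieces of hyperplanes. We write $\langle\cdot\rangle_b$ for integration against $\mu_b$ and the law of $e$.

On this surface, force $s_b$ to be $1$ or $0$ and continue the recursion of that neuron with $h$ fixed. Call the results $(u^+,s^+)$ and $(u^-,s^-)$, and put
$$J=s^+-s^-,\qquad G^\pm=G(u^\pm),\qquad\bar G=\tfrac12(G^++G^-).$$
Thus $J$ records the new spike and all later spikes that its reset removes or creates.

### 2.3 The spiking NTK and the hysteresis term

For $R\in\mathbb R^N$ and a matrix $Y$ indexed by nodes, let $Z=Z(R,Y)$ solve
$$Z=S\operatorname{diag}(R)+\sum_b\big\langle J\,(\Lambda C\bar G)_{b\cdot}\big\rangle_b+Y,\qquad C=\Sigma_x\operatorname{diag}(R)+\mathcal E(Z).\tag{5}$$
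Here $M_{b\cdot}$ denotes row $b$ of $M$. Each row of $Z$ is determined by earlier rows, so the solution is unique and linear in $(R,Y)$.

**Definition 2.1 (Spiking NTK).** The $N\times N$ matrix $I$ is defined by $IR=O\,Z(R,0)\,c$.

For $T=1$, equation (5) is the SG-NTK recursion for the Heaviside activation.

The second ingredient is a transport problem on the line. Given velocities $v=(v_j^-,v_j^+)_{j<k}$, let
$$\xi_{j+1}=\begin{cases}\xi_j+v_j^+,&\xi_j>0,\\ \xi_j+v_j^-,&\xi_j\le0.\end{cases}$$
The net flux through zero, and its excess over the mean displacement, are
$$\Phi^k(v)=\int_{\mathbb R}\big(\mathbf 1\{\xi_k>0\}-\mathbf 1\{\xi_0>0\}\big)\,d\xi_0,\qquad\Psi^k(v)=\Phi^k(v)-\tfrac12\sum_{j<k}(v_j^-+v_j^+).\tag{6}$$

**Definition 2.2 (Hysteresis term).** For errors $r^0,\dots,r^{k-1}$ and a driven node $b$, put $v^\pm_{b,j}=(\Lambda\Sigma_x\operatorname{diag}(r^j)G^\pm e)_b$. With $\Pi^\dagger$ the pseudoinverse, define
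$$Y^k=\sum_{b\text{ driven}}\big\langle\Psi^k(v_b)\,Je^\top\big\rangle_b\,\Pi^\dagger,\qquad H^k=O\,Z(0,Y^k)\,c.$$

The limit dynamics started from an initial output $f^0$ are
$$F^k=f^0+IR^k+H^k(r^0,\dots,r^{k-1}),\qquad r_i^k=\eta_i^k(y_i-F_i^k).\tag{7}$$
We use the following non-degeneracy condition on (7).

- **(N)** For each $1\le k\le K$ there is an input $i$ with $R_i^k\notin\{R_i^0,\dots,R_i^{k-1}\}$.

**Theorem 2.1 (Infinite-width limit of SGL).** *Assume (A1), (A2) and one of the following:*

*(a) the network has one layer and no recurrence;*

*(b) condition (N) holds for almost every $f^0$;*

*(c) the network is dithered.*

*As $n\to\infty$, the initial output $f^0$ converges in distribution to $\mathcal N(0,OSO^\top)$, and*
$$\max_{k\le K}\,|f^k-F^k(f^0)|\to0\quad\text{in probability}.$$

**Remark 2.1 (On condition (N)).** The condition only excludes exact returns of the cumulative errors. It holds if some input belongs to every batch and its error keeps a strict sign.

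It also holds for almost every $f^0$ if each batch contains a new input, as in one-pass stochastic gradient descent. Indeed, given the earlier errors, the error of that input is a non-constant affine function of $y_i-f_i^0$.

The proof of Theorem 2.1 allows the labels to depend on the step. By the same reasoning, (b) then holds for almost every label sequence, provided that no batch is empty.

### 2.4 Consequences for the choice of surrogate

**Corollary 2.2.**

*(i) $H^1=0$ always. Moreover, $H^k=0$ for all $k$ if the network is dithered, if $\rho_1=0$, or if $T=1$.*

*(ii) In these three cases, train with full batches at rate $\eta$ on a set $\mathcal X$ of inputs. Suppose that the eigenvalues of $I(\mathcal X,\mathcal X)$ have positive real parts and that $\eta$ is small. Then the training error of (7) decays geometrically. The limiting prediction at $x$ is Gaussian with mean $I(x,\mathcal X)I(\mathcal X,\mathcal X)^{-1}y$. The eigenvalue condition holds whenever $\|\tilde\sigma\|_\infty$ is below a constant that depends on the architecture and the inputs.*

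*(iii) For the surrogate $\tilde\sigma(\cdot/\tau)$ and $\tau\downarrow0$,*
$$I\to OSO^\top+\operatorname{diag}(\lambda_1,\dots,\lambda_N).$$
*The numbers $\lambda_i$ do not depend on $\kappa$, and depend on $\tilde\sigma$ only through $\tilde\sigma(0)$.*

For $T=1$, Theorem 2.1 thus gives the Heaviside version of the limit conjectured by Eilers et al. (2024), over finitely many steps.

Part (iii) agrees with the insensitivity to shape observed by Zenke and Vogels (2021). A narrow surrogate acts on the kernel like a ridge term, much as the spiky kernels of Haas et al. (2023) do. Here, however, the ridge can be negative.

## 3 Exactly solvable examples

Both examples have one layer, no recurrence, no dither, $T=2$ and a reset $\rho>0$. Theorem 2.1(a) therefore applies.

Since $H^1=0$, the first step shows that $I$ is the only kernel that could describe training. In general it does not.

**Theorem 3.1 (The limit is not a kernel method).** *Let $c_1=c_2=1$, $\kappa=0$ and $\tilde\sigma>0$. Take two inputs whose filtered vectors have positive inner products. Train at rate $\eta$ for $\lceil1/\eta\rceil$ steps on the first input, and then for as many steps on the second.*

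*On one nonempty open set of values of $y-f^0$, we have $H^K=0$ for all small $\eta$. On another, $\lim_{\eta\downarrow0}H_1^K<0$. Hence $F^K$ is not an affine function of the labels, either for small $\eta$ or in the limit $\eta\downarrow0$.*

In the second case the two inputs pull in opposite directions, and the network forgets more of the first one than the kernel predicts.

We next compare $I$ with the smoothing construction of Eilers et al. (2024). Replace the threshold, in both the output and the reset, by $\sigma_m(u)=(1+\operatorname{erf}(mu))/2$. Take the infinite-width inner product of the true and the surrogate gradient of the output at initialization. Let $I_{\rm smooth}$ be its limit as $m\to\infty$.

**Theorem 3.2 (Smoothing can give the wrong sign).** *Let $\beta,\vartheta,\kappa$ and $\tilde\sigma$ be arbitrary. There are a single input and readout weights $c_1,c_2>0$ such that, for the surrogate $\tilde\sigma(\cdot/\tau)$ with any sufficiently small $\tau$,*
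$$I<0<I_{\rm smooth}.$$
*Moreover, for every learning rate $\eta>0$ and every $k$,*
$$|y-F^k|\ge(1+\eta|I|/2)^k\,|y-f^0|.$$

## 4 Conclusion

The lazy limit of SGL in spiking networks is governed by the neurons at threshold. Its kernel pairs the full effect $J$ of one additional spike with the average $\bar G$ of the two one-sided surrogate Jacobians. Nodes that receive only external input add a hysteresis term. At all other nodes, fluctuations of the presynaptic spikes average this term away.

The depth, the sequence length and the number of steps are fixed, and we give no rate of convergence. For undithered deep or recurrent networks we have not removed condition (N). Assumption (A2) excludes inputs with a common prefix. The long-time behaviour of (7) in the presence of hysteresis remains open.

## A Threshold surfaces and fluxes

**Lemma A.1.**

*(i) For each node $b$, the support of $h$ contains points with $u_b=0$ at which all other $|u_\alpha^\pm|$ exceed any given bound. If $b,b'$ are first-layer nodes of different inputs, one may instead prescribe $u_{b'}$ and keep the remaining potentials large.*

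*(ii) The diagonal block of $S$ belonging to each layer is positive definite. Any two of the variables $(\Lambda h)_\alpha$ have a non-degenerate joint law.*

*(iii) $\Pi_{\alpha\alpha}>0$ for every $\alpha$.*

*Proof.* Different layers of $h$ are independent, so we treat them separately.

In the first layer, the support contains the points with $(\Lambda h)_\alpha=\langle w,z_\alpha\rangle$, $w\in\mathbb R^{n_0}$. By (A2), some $w_1$ is orthogonal to the distinguished vectors $z_b$, $z_{b'}$, if present, and to no other $z_\alpha$. Take $w=w_0+\lambda w_1$ with $\lambda$ large. All other spikes are then determined by $w_1$. This fixes the reset terms of the distinguished nodes, and $w_0$ can be chosen to give their potentials the required values.

Crossing $u_b=0$ at such a point changes $s_b$ and no other spike. The spikes of the layer are therefore linearly independent as functions, so its block of $S$ is positive definite. The next layer's block of $\Sigma$ is then positive definite, and its currents can be chosen freely. Induction proves (i) and (ii), where (A2) gives the non-degeneracy of pairs in the first layer.

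Near the points in (i), row $b$ of $G$ is close to $\tilde\sigma(0)$ times the $b$-th unit vector. Hence $\Pi_{bb}>0$ implies $\mathbb E\delta_b^2>0$. Since $c_t\neq0$, (iii) follows from (4) by downward induction over layers. ∎

In particular, $OSO^\top$ is positive definite. Also, $\mu_b$-almost everywhere, $u^\pm_\alpha\ne0$ for all $\alpha\ne b$.

**Lemma A.2.** *$\Phi^k$ is continuous and positively homogeneous, and has these properties:*

*(i) $|\Phi^k(v)|\le\max_{j\le k,\,\pm}|\sum_{j'<j}v_{j'}^\pm|$.*

*(ii) $\Phi^k(-v^-,-v^+)=-\Phi^k(v^+,v^-)$.*

*(iii) If all velocities are nonnegative, then $\Phi^k=\sum_jv_j^-$.*

*(iv) Initial steps with $v_j^+=v_j^-$ can be deleted without changing $\Psi$.*

*Proof.* The starting points with a given sign sequence form an interval whose endpoints are maxima and minima of linear functions of $v$. This gives continuity and homogeneity.

A point farther from zero than the bound in (i) never changes side. Reflection gives (ii). In (iii), a point moves with $v^-$ until it crosses and never returns. Part (iv) is the translation invariance of Lebesgue measure. ∎

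Consequently $H^k$ is continuous in the errors, and $F^k$ is continuous in $f^0$.

## B The single-unit process

A *unit* consists of one coordinate of all the vectors in the network. Appendix D shows that each unit obeys the recursion
$$\begin{aligned}h^k&=A^k\zeta+n^{-1/2}\sum_{j<k}C^{kj}\delta^j,&\quad u^k&=\Lambda h^k-\Gamma s^k-\vartheta,\qquad s^k=\mathbf 1\{u^k>0\},\\ e^k&=B^k\gamma+\sum_{j\le k}D^{kj}s^j,&\delta^k&=G(u^k)e^k.\end{aligned}\tag{8}$$
In this appendix, $\zeta$ and $\gamma$ are independent standard Gaussian vectors of fixed dimension, and the parameter $\theta=(A,B,C,D,r)$ is deterministic. We call the second term of $h^k$ the *drift*.

The *computational order* runs through the steps $k$. Within a step it follows the forward pass in causal order and then the backward pass in reverse. Each statement below about a variable uses only the parameters needed to compute it. The statements therefore apply to initial segments of the computation.

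Write $x\lesssim y$ for $x\le n^{o(1)}y$. For a node without sources put $\varepsilon_\alpha=n^{-1/2}$, or $\varepsilon_\alpha=n^{-\chi}$ under dither. For the other nodes put
$$\varepsilon_\alpha=\max_{\alpha'\text{ source of }\alpha}\sqrt{\varepsilon_{\alpha'}}.$$
These scales are negative powers of $n$ and are nondecreasing in $t$. Unless $\alpha$ is driven, $\sqrt n\,\varepsilon_\alpha$ is a positive power of $n$.

**Definition B.1.** A sequence of parameters is *admissible* if the following hold.

- **(P1)** $A^0A^{0\top}\to\Sigma$, $B^0B^{0\top}\to\Pi$, $B^k-B^0\to0$ and $D^{kj}\to0$. The $C^{kj}$ and $r^j$ are bounded. In case (b), all limit points of the errors satisfy (N).
- **(P2)** If $\alpha$ is not driven and $k\ge1$, then $|A^k_{\alpha\cdot}-A^0_{\alpha\cdot}|\lesssim\varepsilon_\alpha$ and $|(A^k_{\alpha\cdot}-A^0_{\alpha\cdot})A^{0\top}|\lesssim\varepsilon_\alpha^2$. Moreover, $A^k_{\alpha\cdot}$ has an entry of modulus $\gtrsim\varepsilon_\alpha$ in a column where all computationally earlier rows vanish.
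- **(P3)** If $\alpha$ is driven, then $A^k_{\alpha\cdot}=A^0_{\alpha\cdot}$ and $C^{kj}_{\alpha\cdot}=(\Sigma_x\operatorname{diag}(r^j))_{\alpha\cdot}$.

The next three lemmas concern admissible sequences.

A *frozen* variable is obtained by replacing all spikes in (8) by a fixed pattern. If two runs of (8) have different spikes, then at the first difference one and the same frozen potential has different signs in the two runs.

**Lemma B.1 (Regularity).**

*(i) Fix the values $g=(g^j)$ of $(B^j\gamma)$, with $|g|\le\log n$. Every frozen potential is $O(n^{-1/2})$-Lipschitz in $g$, and lies in $[-\lambda,\lambda]$ with probability $O(\lambda)$.*

*(ii) $\mathbb P(s_\alpha^k\ne s^0_\alpha)\lesssim\varepsilon_\alpha$. Also $\mathbb E[s^ks^{j\top}]\to S$ and $\mathbb E[\delta^k\delta^{j\top}]\to\mathbb E[\delta\delta^\top]$.*

*(iii) $|\mathbb E[G(u^k)B^k\gamma\,\zeta^\top]|\lesssim n^{-1/2}$.*

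*(iv) There are bounded matrices $X^{kj}=X^{kj}(\theta)$ such that*
$$\sqrt n\,\mathbb E[(s^k-s^0)\gamma^\top]=\sum_{j<k}X^{kj}B^j+O(n^{-10}).\tag{9}$$

*Proof.* (i) The function $G$ is bounded and Lipschitz. By induction on $k$, the frozen drift is $O(n^{-1/2})$-Lipschitz in $g$ and $O(n^{-1/2}\log n)$-Lipschitz in $\zeta$. The norm of $(\Lambda A^k)_{\alpha\cdot}$ is bounded below by Lemma A.1. Along this direction the frozen potential therefore increases with slope bounded below, which gives the probability bound.

(ii) Suppose that $s_\alpha^k\ne s_\alpha^0$. Let $b$ be the first node of the same input and layer at which the spikes differ. Then $|u_b^0|\le|(\Lambda(h^k-h^0))_b|$. The right side is $\lesssim\varepsilon_\alpha$ outside an event of superpolynomially small probability, so (i) gives the first claim.

It follows that $u^k-u^0\to0$ in probability, while $e^k-e^0\to0$ in $L^2$. The moments converge because $s$ and $u$ are almost everywhere continuous functions of $h$.

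(iii) Let $u^{k\circ},s^{k\circ}$ be computed without drift. They do not depend on $\gamma$. The drift contributes at most $M_\gamma n^{-1/2}$ to each potential, where $M_\gamma=O(1+|\gamma|)$. Thus
$$s^k\ne s^{k\circ}\quad\Longrightarrow\quad|u_b^{k\circ}|\le M_\gamma n^{-1/2}\ \text{ for some }b.\tag{10}$$
Given $\gamma$, this event has probability $O(M_\gamma n^{-1/2})$. Replacing $u^k$ by $u^{k\circ}$ therefore changes the expectation by $\lesssim n^{-1/2}$. After the replacement it is zero.

(iv) Let $\phi(g)=\sqrt n\,\mathbb E_\zeta[s^k-s^0]$, as a function of $g=(g^j)_{j<k}$. By (i), the spikes for $g$ and $g'$ differ with probability $O(n^{-1/2}|g-g'|)$. Hence $\phi$ is $O(1)$-Lipschitz on the ball of radius $\log n$.

Compose $\phi$ with the projection onto this ball, and convolve with a Gaussian of standard deviation $n^{-10}$. The result $\tilde\phi$ is smooth and $O(1)$-Lipschitz. Using it in place of $\phi$ changes the left side of (9) by $O(n^{-10})$. Gaussian integration by parts now gives (9) with $X^{kj}=\mathbb E[\partial\tilde\phi/\partial g^j]$. ∎

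**Lemma B.2 (Response).** *With $X^k=\sum_jX^{kj}$ and $C^k=\sum_jC^{kj}$,*
$$X^k\Pi=\Big(\sum_b\big\langle J(\Lambda C^k\bar G)_{b\cdot}\big\rangle_b+Y^k\Big)\Pi+o(1).$$

*Proof.* It suffices to consider subsequences along which all parameters converge. Multiply (9) by $B^{0\top}$. Since $s^{k\circ}-s^0$ is independent of $\gamma$,
$$X^k\Pi=\mathbb E\big[\sqrt n\,\mathbb E_\zeta[s^k-s^{k\circ}]\,(B^0\gamma)^\top\big]+o(1).$$
By (10), dominated convergence applies. We may thus fix $\gamma$, put $e=\lim B^0\gamma$, and examine each strip in (10).

On the strip of $b$, set $\xi=\sqrt n\,u_b^{k\circ}$. The potential $u_b^{k\circ}$ is affine in $\zeta$ on finitely many polyhedra, whose other faces are transversal to the strip by Lemma A.1(ii). Hence $\sqrt n$ times the law of $(\xi,\zeta)$ on the strip converges weakly to a product measure. Under this measure:

- $\xi$ has Lebesgue measure on $[-M_\gamma,M_\gamma]$;
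- $h=(\lim A^0)\zeta$ has measure $\mu_b$;
- the part of $\zeta$ orthogonal to the rows of $\lim A^0$ is standard Gaussian.

At almost every limit point, all $u_\alpha^\pm$ with $\alpha\ne b$ are nonzero. So different strips overlap negligibly. Moreover, for $j\le k$ we have $s^j=s^\pm$ and $u^j=u^\pm+o(1)$, where the side $\pm_j$ is determined by $s_b^j$. Therefore $s^k-s^{k\circ}=J\,(s_b^k-\mathbf 1\{\xi>0\})$, and
$$\sqrt n\,u_b^j=\xi+\sqrt n\,\Delta_j\zeta+\sum_{j'<j}(\Lambda C^{jj'}G^{\pm_{j'}}e)_b+o(1),\qquad\Delta_j=(\Lambda(A^j-A^k))_{b\cdot}.\tag{11}$$

*Driven nodes.* Here $\Delta_j=0$. By (P3), equation (11) is the transport recursion with velocities $v_b$, up to $o(1)$. For all but finitely many $\xi$ that recursion never hits zero, so the signs converge. Integration over $\xi$ gives
$$J\,\Phi^k(v_b)=J\big((\Lambda C^k\bar Ge)_b+\Psi^k(v_b)\big).$$

*Other nodes.* For $j<k$, (P2) gives $|\Delta_j|\gtrsim\varepsilon_b$ and $|\Delta_jA^{0\top}|\lesssim\varepsilon_b^2$. Thus $\sqrt n|\Delta_j|\to\infty$. Along a further subsequence, $\Delta_j/|\Delta_j|$ converges to a unit vector orthogonal to the rows of $\lim A^0$.

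The sides $\pm_j$, $j<k$, therefore become fair signs that are jointly independent of $(\xi,h)$. Since $\Delta_k=0$, integration over $\xi$ gives $J\sum_{j<k}(\Lambda C^{kj}G^{\pm_j}e)_b$. Its mean over the signs is $J(\Lambda C^k\bar Ge)_b$.

Finally, multiply by $e^\top$, integrate, and sum over $b$. The identity $e^\top=e^\top\Pi^\dagger\Pi$ gives the claim. ∎

**Lemma B.3 (New spikes are not determined by earlier ones).** *Assume (b) or (c), and let $k\ge1$. Some pattern of all the spikes preceding $s_b^k$ occurs together with each of the two values of $s_b^k$ with probability $\gtrsim\varepsilon_b$.*

*Proof.* Again let the parameters converge.

Suppose that $b$ is not driven. Let $A_*$ be the entry from (P2), and $\zeta_*$ the corresponding coordinate. Then $u_b^k=\tilde u+A_*\zeta_*$, where $\tilde u$ and all preceding spikes are independent of $\zeta_*$.

Take a point from Lemma A.1(i). For bounded $\gamma$, and $\zeta$ near a preimage of this point, the reset term of $b$ is constant. There $\tilde u$ is affine in $\zeta$ up to $O(n^{-1/2})=o(|A_*|)$, with a nonzero limiting gradient. Hence $\mathbb P(|\tilde u|\le|A_*|)$ is at least a constant times $|A_*|$. One of the finitely many patterns carries a fixed fraction of this probability. The events $\zeta_*>1$ and $\zeta_*<-1$ then give the two values of $s_b^k$.

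Now let $b$ be driven and belong to input $i_b$. By (N), choose $i$ such that $R_i^k\ne R_i^j$ for all $j<k$. Fix $e$ in the range of $\Pi$ with no zero coordinate, which is possible by Lemma A.1(iii).

If $i\ne i_b$, put $b'=(i,1,1)$. By Lemma A.1(i) and (A1), there are points in the support of $\mu_b$ at which both $v_{b,j}^\pm$ are arbitrarily close to
$$v_j=r^j_{i_b}\,\tilde\sigma(0)|z_b|^2e_b+r_i^j\,\tilde\sigma(u_{b'})\langle z_b,z_{b'}\rangle e_{b'}.$$
If $i=i_b$, the same holds with the second term omitted.

The value $\tilde\sigma(u_{b'})$ can be chosen freely in an interval. In either case we can therefore arrange that $d_k=\sum_{j<k}v_j$ differs from $d_0,\dots,d_{k-1}$. For $\xi$ near $-d_k$, the signs of $\xi_0,\dots,\xi_{k-1}$ are then constant, while $\xi_k$ takes each sign on an interval. This persists for nearby velocities, and so on a set of $(h,e)$ of positive measure. The strip limit in Lemma B.2 shows that both events have probability at least a constant times $n^{-1/2}$. ∎

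## C A law of large numbers for nearly Gaussian vectors

Write $X\prec Y$ if there is a deterministic $\omega=n^{o(1)}$ such that $\mathbb P(|X|\le\omega Y)\to1$.

Random parameters are *admissible in probability* if, for each $\epsilon>0$ and all large $n$, they lie with probability at least $1-\epsilon$ in deterministic sets $\mathcal P_n$ from which every sequence is admissible. The conclusions of Appendix B hold uniformly on such sets.

**Lemma C.1.** *Let $V_1,\dots,V_M\in\mathbb R^n$ be adapted to a filtration, with $M$ fixed. Suppose that $V_m$ has conditional law $\mathcal N(\nu_m,\mathrm{Id}-Q_m)$ given the past, where $Q_m$ is an orthogonal projection of rank at most $M$ and $|\nu_m|\prec1$.*

*Run (8) in each unit, using its coordinates of $V_1,\dots,V_M$ as $(\zeta,\gamma)$. Let the common parameter be admissible in probability; it may depend arbitrarily on these vectors. Let $\mathcal S$ be a set of spike patterns, and let $\varphi$ be one of*
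$$1,\qquad\gamma_m,\qquad\delta_\alpha^k\delta_{\alpha'}^j,\qquad\zeta_m\,(G(u^k)B^k\gamma)_\alpha.$$
*Then*
$$\Big|\sum_{\rm units}\varphi\mathbf 1_{\mathcal S}-n\,\mathbb E[\varphi\mathbf 1_{\mathcal S}]\Big|\prec1+\sqrt{n\,\mathbb P(\mathcal S)},$$
*where $\mathbb E$ and $\mathbb P$ refer to standard Gaussian $(\zeta,\gamma)$ with the parameter held fixed.*

*Proof.* Choose $\omega=n^{o(1)}$ with $\omega\ge\log n$ such that $\max_m|\nu_m|\le\omega$ with probability tending to one.

*Step 1: a fixed family of functions.* Consider $n^{O(1)}$ deterministic functions $\psi:\mathbb R^M\to[-1,1]$.

Give each unit the weight of its diagonal entry in $\sum_mQ_m$. The total weight is at most $M^2$. So $\{1,\dots,n\}$ splits into $O(1)$ random intervals, each of which is a singleton or has weight at most $\frac12$.

Fix a deterministic interval. Let $\tilde V_m$ be the restriction of $V_m$ to it, provided that $|\nu_m|\le\omega$ and the corresponding block $Q$ of $Q_m$ has trace at most $\frac12$. Otherwise let $\tilde V_m$ be a fresh standard Gaussian vector.

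In the first case, write $\nu$ for the restricted mean. The conditional density of $\tilde V_m$ relative to the standard Gaussian has second moment
$$\det(\mathrm{Id}-Q^2)^{-1/2}\exp\big(\nu^\top(\mathrm{Id}+Q)^{-1}\nu\big)\le2\exp(\omega^2).$$
By Jensen's inequality, this bound persists when we condition only on $\tilde V_1,\dots,\tilde V_{m-1}$. The joint density thus has second moment at most $2^M\exp(M\omega^2)$.

For independent Gaussian units, Bernstein's inequality shows that the centred sum of $\psi$ over the interval exceeds $\omega^3(1+\sqrt{n\mathbb E\psi^2})$ in modulus with probability $\exp(-\Omega(\omega^3))$. By Cauchy–Schwarz, a bound of the same form holds for the $\tilde V_m$.

Take a union bound over all intervals and all $\psi$. On the non-singleton intervals of the random partition, $\tilde V_m$ agrees with $V_m$. The singletons contribute $O(1)$. Hence the centred sums over all units are $\prec1+\sqrt{n\mathbb E\psi^2}$, simultaneously for all $\psi$.

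*Step 2: uniformity in the parameter.* With probability tending to one, all coordinates of the $V_m$ are at most $2\omega$ in modulus. Restricting to this box changes the Gaussian expectations by a superpolynomially small amount. On the box, the frozen variables are bounded by $n^{o(1)}$ and are $n^{o(1)}$-Lipschitz in $\theta$.

Take an $n^{-10}$-net of $\mathcal P_n$, which has $n^{O(1)}$ points. The spikes at $\theta$ agree with those at a nearest net point unless a frozen potential of the net point lies within $n^{-9}$ of zero. By Lemma B.1(i), this event has probability $O(n^{-9})$. By Step 1, it occurs in $\prec1$ units, simultaneously over the net.

Applying Step 1 to the truncated and rescaled functions $\varphi\mathbf 1_{\mathcal S}$ at the net points completes the proof. ∎

## D Proofs of Theorem 2.1 and Corollary 2.2

### D.1 Conditioning

In this appendix $W$ denotes an initial weight matrix. Training accesses it only through *forward queries* $Ws_\alpha^k$ and *backward queries* $W^\top\delta_\alpha^k$.

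Number the queries of $W$ in computational order. Gram–Schmidt turns the forward query vectors into orthonormal vectors $p_m$, and the backward ones into orthonormal vectors $q_{m'}$. A linearly dependent backward query gives $q_{m'}=0$. We will see that the forward queries are linearly independent with probability tending to one. If they are not, we stop the construction and complete it with independent Gaussian vectors.

Let $P$ and $Q$ project onto the spans of the earlier $p_m$ and $q_{m'}$. We use the standard conditioning fact for adaptive queries (Bolthausen, 2014; Bayati and Montanari, 2011): given the past, $(\mathrm{Id}-Q)W(\mathrm{Id}-P)$ has the same law as it would for an independent copy of $W$, and the rest of $W$ is known.

At a backward query, put
$$\gamma_{m'}=(\mathrm{Id}-P)W^\top q_{m'}+P\gamma',$$
where $\gamma'$ is a fresh standard Gaussian vector. If $q_{m'}=0$, put $\gamma_{m'}=\gamma'$. Then $\gamma_{m'}$ is standard Gaussian and independent of the past. At a forward query, given the past,
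$$Wp_m\sim\mathcal N\Big(\sum_{m'<m}q_{m'}\langle\gamma_{m'},p_m\rangle,\ \mathrm{Id}-Q\Big).\tag{12}$$

Define a linear map $\mathcal T_W$ on the span of the forward query vectors by
$$\mathcal T_W(s_\alpha^k)=\sum_{j<k}\big(X^{kj}E_W^\top\delta^j\big)_\alpha,\qquad\text{and put}\quad\zeta_m=Wp_m-\mathcal T_W(p_m).$$
Here $X^{kj}$ is the matrix from (9), evaluated at the parameters constructed so far. The vector $\mathcal T_W(p_m)$ is known before the query and lies in the range of $Q$. So $\zeta_m$ has conditional law $\mathcal N(\nu_m,\mathrm{Id}-Q)$, with
$$\nu_m=\sum_{m'<m}q_{m'}\langle\gamma_{m'},p_m\rangle-\mathcal T_W(p_m).$$

The family $\zeta$ consists of these vectors for all $W$, the initial columns of $U$, and the standardized dither. The family $\gamma$ consists of all $\gamma_{m'}$ and the initial $a$.

### D.2 The induction

We prove the following claims together, in computational order.

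- **(I1)** Every unit obeys (8) exactly, with a parameter that is admissible in probability.
- **(I2)** $|\nu_m|\prec1$.
- **(I3)** Each vector $(\sum_jD^{kj}s^j)_\alpha\in\mathbb R^n$ has Euclidean norm $\prec1$.
- **(I4)** The conclusion of the theorem holds for the outputs computed so far.

By (I1) and (I2), Lemma C.1 applies to all variables computed so far. Together with Lemma B.1(ii), it gives
$$|s_\alpha^k-s_\alpha^0|^2\prec n\varepsilon_\alpha,\qquad\hat S^{kj}_{\alpha\alpha'}:=\tfrac1n\langle s^k_\alpha,s^j_{\alpha'}\rangle\to S_{\alpha\alpha'},\qquad\tfrac1n\langle\delta^k_\alpha,\delta^j_{\alpha'}\rangle\to\mathbb E[\delta_\alpha\delta_{\alpha'}],\tag{13}$$
with convergence in probability.

By (I4), the errors converge in distribution to those of (7). They are therefore tight. In case (b), they lie with probability close to one in a compact subset of the open set defined by (N).

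**Independence of the forward queries.** For the query vectors of $W$, put
$$\hat s_\alpha^0=n^{-1/2}s^0_\alpha,\qquad\hat s^k_\alpha=(n\varepsilon_\alpha)^{-1/2}(s^k_\alpha-s_\alpha^0)\quad(k\ge1).$$
By (13), their norms are $\prec1$. We claim that, with probability tending to one, each has distance $\gtrsim1$ from the span of its predecessors.

For $k=0$ this follows from Lemma A.1(ii). For $k\ge1$, Lemmas B.3 and C.1 give two groups of $\gtrsim n\varepsilon_\alpha$ units. All earlier spike vectors are constant on their union, while $s^k_\alpha$ is $0$ on one group and $1$ on the other. This proves the claim. In case (a) there is no matrix $W$, so (N) is not needed.

It follows that the triangular change of basis between the $\hat s$ and the $p_m$ has entries $\prec1$, and so does its inverse.

**Forward step.** The coefficient of $\gamma_{m'}$ in $e_\alpha^j$, constructed in the backward step below, is
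$$B^j_{\alpha m'}=n^{-1/2}\langle q_{m'},(E_W^\top\delta^j)_\alpha\rangle.\tag{14}$$
For $k\ge1$, Lemma C.1 and (9) give
$$\Big|\langle\gamma_{m'},s^k_\alpha-s^0_\alpha\rangle-\sqrt n\sum_{j<k}(X^{kj}B^j)_{\alpha m'}\Big|\prec\sqrt{n\varepsilon_\alpha}.$$
Multiply by $q_{m'}$ and sum over $m'<m$. All backward queries of the steps $j<k$ precede $m$. By (14), the main terms therefore add up to exactly $\mathcal T_W(s_\alpha^k)$. Thus
$$\Big|\sum_{m'<m}q_{m'}\langle\gamma_{m'},\hat s\rangle-\mathcal T_W(\hat s)\Big|\prec1$$
for every normalized increment $\hat s$ up to query $m$. The same holds for $\hat s_\alpha^0$, because $\mathcal T_W(s_\alpha^0)=0$ and $\mathbb E[\gamma_{m'}s^0_\alpha]=0$. Changing basis gives $|\nu_m|\prec1$, which is (I2).

For any forward query vector $s$ we have the identity
$$Ws=\sum_m\langle p_m,s\rangle\zeta_m+\mathcal T_W(s).$$
Adding the weight changes (3), we obtain the forward equation of (8). The coefficient of $\zeta_m$ is $A^k_{\alpha m}=n^{-1/2}\langle p_m,(E_Ws^k)_\alpha\rangle$, and
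$$C^{kj}=\big(\Sigma_x+\mathcal E(\hat S^{kj})\big)\operatorname{diag}(r^j)+\mathcal E(X^{kj}).\tag{15}$$

We check admissibility. The matrices (15) are tight, and (P3) is immediate. Also $A^0A^{0\top}=\Sigma_x+\mathcal E(\hat S^{00})+o(1)\to\Sigma$.

For (P2), a source $\alpha'$ contributes at most $|s_{\alpha'}^k-s_{\alpha'}^0|^2/n\prec\varepsilon_{\alpha'}\le\varepsilon_\alpha^2$ to $|A_{\alpha\cdot}^k-A_{\alpha\cdot}^0|^2$. Since spikes are binary, the same bound applies to its contribution to each entry of $(A_{\alpha\cdot}^k-A_{\alpha\cdot}^0)A^{0\top}$. The source with the largest scale supplies a new column. By the distance bound above, its coefficient is $\gtrsim\sqrt{\varepsilon_{\alpha'}}=\varepsilon_\alpha$. The dither obeys the same upper bounds, and supplies the new column at nodes without sources.

**Backward step.** Let $d=\delta_\alpha^k$ be a backward query vector. We first show that
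$$|\langle\zeta_m,d\rangle|\prec\sqrt n.\tag{16}$$
Write $\delta^k=G(u^k)B^k\gamma+G(u^k)\sum_jD^{kj}s^j$. For the first part, use Lemmas B.1(iii) and C.1. For the second, use (I3), Cauchy–Schwarz and $|\zeta_m|\prec\sqrt n$.

For $m<m'$, the vector $q_{m'}$ is orthogonal to $\mathcal T_W(p_m)$. Hence
$$W^\top q_{m'}=\gamma_{m'}+\sum_{m<m'}p_m\big(\langle\zeta_m,q_{m'}\rangle-\langle p_m,\gamma_{m'}\rangle\big)\qquad(q_{m'}\ne0).$$
For $m'<m$ we have $\langle\zeta_m,q_{m'}\rangle=\langle\nu_m,q_{m'}\rangle$. Expanding $d$ in the $q_{m'}$ therefore gives
$$W^\top d=\sum_{m'}\langle q_{m'},d\rangle\gamma_{m'}+\sum_m\lambda_mp_m,$$
where
$$\lambda_m=\langle\zeta_m,d\rangle-\sum_{m'<m}\langle q_{m'},d\rangle\langle\nu_m,q_{m'}\rangle-\sum_{m'>m}\langle q_{m'},d\rangle\langle p_m,\gamma_{m'}\rangle.$$
In the last sum, each $\langle p_m,\gamma_{m'}\rangle$ is standard Gaussian. Together with (13), (16) and (I2), this gives $|\lambda_m|\prec\sqrt n$.

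The contribution $n^{-1/2}\sum_m\lambda_mp_m$ to $e^k$ thus has norm $\prec1$. After changing basis, it is a combination of spike vectors with coefficients $\prec n^{-1/4}$, since $n\varepsilon_\alpha\ge\sqrt n$. By (3) and (13), the changes of $a$ and $W$ add spike vectors with coefficients $O_{\mathbb P}(n^{-1/2})$.

This proves the backward equation of (8), with the coefficients (14) and with coefficient vector $c$ for the initial $a$. It also proves (I3) and $D^{kj}\to0$. Finally, (13) and (14) give $B^kB^{j\top}\to\Pi$, and in particular $B^k-B^0\to0$.

**Output.** Given the first forward pass, $f^0$ is centred Gaussian with covariance $O\hat S^{00}O^\top\to OSO^\top$.

For $k\ge1$, split
$$\langle a^k,s^k\rangle-\langle a^0,s^0\rangle=\langle a^k-a^0,s^k\rangle+\langle a^0,s^k-s^0\rangle.$$
Apply (3) and (13) to the first term, and Lemma C.1 and (9) to the second. This gives
$$f^k-f^0=OZ^kc+o_{\mathbb P}(1),\qquad Z^k:=S\operatorname{diag}(R^k)+X^k.$$
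By (15), $C^k=\Sigma_x\operatorname{diag}(R^k)+\mathcal E(Z^k)+o_{\mathbb P}(1)$.

The difference $Z^k-Z(R^k,Y^k)$, formed with the errors of the network, is tight. By Lemma B.2, every limit point $\Delta$ satisfies
$$\Delta\Pi=\sum_b\big\langle J(\Lambda\mathcal E(\Delta)\bar G)_{b\cdot}\big\rangle_b\,\Pi.\tag{17}$$

Suppose that a row vector $w$ satisfies $w\Pi=0$. By (4), $wc=0$ and $wE_W^\top G(u)\Pi=0$ for almost every $h$. Approaching a threshold surface from both sides gives $wE_W^\top\bar G\Pi=0$ for $\mu_b$-almost every $h$.

Induction over the rows of (17), in causal order, now gives $\Delta\Pi=0$ and hence $\Delta c=0$. Therefore
$$f^k=f^0+IR^k+H^k+o_{\mathbb P}(1).$$
Continuity of $H^k$ yields (I4). This closes the induction and proves Theorem 2.1. ∎

### D.3 Proof of Corollary 2.2

(i) The function $\Psi^1(v)=\frac12(|v_0^-|-|v_0^+|)$ is even in $e$, so $Y^1=0$. Under dither there are no driven nodes. If $\rho_1=0$ or $T=1$, then $v_b^+=v_b^-$, so $\Psi^k=0$.

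(ii) The recursion (7) is now linear. On the training set,
$$y-F^k=(\mathrm{Id}-\eta I(\mathcal X,\mathcal X))^k(y-f^0).$$
Summing the geometric series gives the first claims. The quantities $S$, $\mu_b$ and $J$ do not depend on the surrogate, and $G=O(\|\tilde\sigma\|_\infty)$ for small $\|\tilde\sigma\|_\infty$. Hence $I=OSO^\top+O(\|\tilde\sigma\|_\infty)$, where $OSO^\top$ is positive definite.

(iii) For $\mu_b$-almost every $h$, all surrogate values except the one at $b$ tend to zero. So $G^\pm\to\tilde\sigma(0)\Lambda^\top\mathbf 1_b\mathbf 1_b^\top$, where $\mathbf 1_b$ is the $b$-th unit vector. The sum in (5) becomes
$$\tilde\sigma(0)\sum_b\langle J\rangle_b\,(\Lambda C\Lambda^\top)_{bb}\,\mathbf 1_b^\top.$$
This matrix is block diagonal in the input index. By induction over rows, its $i$-th block is proportional to $R_i$. ∎

## E Proofs for the examples

For one feedforward layer, $e=ac$ with a scalar standard Gaussian $a$. For $c_2=1$, the surrogate gradient of a neuron's readout $c_1s_1+s_2$ with respect to its input weights is
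$$g(u_1,u_2)=\tilde\sigma(u_1)\big(c_1-\kappa\rho\tilde\sigma(u_2)\big)z_1+\tilde\sigma(u_2)z_2.\tag{18}$$
For a node $b$ of input $i$, put $g_b^\pm=\langle z_b,g(u^\pm)\rangle$, evaluated on that input. Lemma A.2(ii) and homogeneity give
$$I_{ii}=(OSO^\top)_{ii}+\sum_b\big\langle(OJ)_i\,\tfrac12(g_b^++g_b^-)\big\rangle_b,\qquad H_i^k=\sum_b\big\langle(OJ)_i\,\bar\Psi^k\big\rangle_b.\tag{19}$$
Here $\bar\Psi^k=\frac12\big(\Psi^k(v^-,v^+)+\Psi^k(v^+,v^-)\big)$, with the velocities taken at $a=1$. By Lemma A.2, $\bar\Psi^k=0$ if all velocities have the same sign.

Let $\ell=u_2+\rho s_1$ be the second potential without reset. At a node with $t=1$, we have $(OJ)_i=c_1-\mathbf 1\{0<\ell\le\rho\}$. At a node with $t=2$, we have $(OJ)_i=1$ and $g_b^+=g_b^-$.

### E.1 Proof of Theorem 3.1

Here $OJ\ge0$ and $g_b^\pm>0$, so $I_{11},I_{22}>0$. Take $\eta<1/\max_iI_{ii}$.

In the first phase, $H_1=0$ as long as the first error keeps its sign. That error is then multiplied by $1-\eta I_{11}$ at each step, so it does keep its sign. For the nodes of input 2, the first phase is a pure translation. By Lemma A.2(iv), the same argument gives $H_2=0$ in both phases.

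The final cumulative errors are therefore linear in $y-f^0$. As $\eta\downarrow0$ they converge to
$$R_1=\frac{1-\exp(-I_{11})}{I_{11}}(y_1-f_1^0),\qquad R_2=\frac{1-\exp(-I_{22})}{I_{22}}(y_2-f_2^0-I_{21}R_1).$$
This map is invertible. If $R_1,R_2>0$, then all velocities are positive for small $\eta$, and $H^K=0$.

Now let $R_1>0>R_2$. Only $b=(1,1,1)$ contributes to $H_1^K$, and we write $g^\pm=g_b^\pm$.

In the first phase, the points $-x$ with $0\le x<g^-R_1$ cross zero and end at $g^+(R_1-x/g^-)+o(1)$. The initially positive points move by $g^+R_1+o(1)$. The second phase translates all points by $-d+o(1)$, where
$$d=|R_2|\sum_t\langle z_b,z_{(2,1,t)}\rangle\,\tilde\sigma(u_{(2,1,t)})>0.$$
The mass that crosses back therefore tends to
$$g^-\min(d/g^+,R_1)+(d-g^+R_1)_+=d+(g^--g^+)\min(d/g^+,R_1).$$
Symmetrize in $g^\pm$ and use dominated convergence, which Lemma A.2(i) justifies. This gives
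$$\lim_{\eta\downarrow0}H_1^K=-\tfrac12\Big\langle(OJ)_1\,(g^--g^+)\Big[\min\Big(\frac d{g^+},R_1\Big)-\min\Big(\frac d{g^-},R_1\Big)\Big]\Big\rangle_b.$$

The integrand is nonnegative. We have $g^\pm\ge\tilde\sigma(0)|z_b|^2$ and $d=O(|R_2|)$. So for small $|R_2|/R_1$, the integrand is positive wherever $\ell>\rho$ and $g^-\ne g^+$.

The difference $g^--g^+$ is a positive multiple of $\tilde\sigma(\ell)-\tilde\sigma(\ell-\rho)$. This cannot vanish for all $\ell>\rho$, because $\tilde\sigma$ is positive and tends to zero. Under $\mu_b$, the variable $\ell$ has a positive density. The limit is therefore strictly negative.

An affine function that vanishes on an open set vanishes everywhere. So $H_1^K$ is not affine in $y$, and neither is $F_1^K$. ∎

### E.2 Proof of Theorem 3.2

Choose the input so that $z_1=(A,0)$ and $z_2=(-\lambda A,1)$, with $A,\lambda>0$, and let $c_2=1$. For input weights $(w_1,w_2)$,
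$$u_1=Aw_1-\vartheta,\qquad\ell=w_2-\lambda u_1-(1+\lambda)\vartheta.$$
Let $\pi$ be the joint density of $(u_1,\ell)$. Put
$$q=\mathbb P(0<\ell\le\rho\mid u_1=0)=\mathbb P\big(0<w_2-(1+\lambda)\vartheta\le\rho\big).$$
The two threshold measures have masses $p_1=\int\pi(0,\ell)\,d\ell$ and $p_2=\int\pi(u,\rho\mathbf 1\{u>0\})\,du$. Let $\phi_0$ be the standard Gaussian density at zero. As $A\to\infty$, dominated convergence gives
$$Ap_1\to\phi_0,\qquad Ap_2\to\phi_0(1-q)/\lambda.$$
Write $\sigma_0=\tilde\sigma(0)$. The readout term $OSO^\top$ is bounded uniformly in $A$.

**The spiking NTK.** As $\tau\downarrow0$, we have $g_b^\pm\to\sigma_0c_b|z_b|^2$ almost everywhere. By (19),
$$\begin{aligned}\lim_{\tau\downarrow0}I&=OSO^\top+\sigma_0\big(p_1c_1(c_1-q)|z_1|^2+p_2|z_2|^2\big)\\&=\sigma_0\phi_0A\big(c_1(c_1-q)+(1-q)\lambda+o(1)\big).\end{aligned}\tag{20}$$

**The smoothed kernel.** Now $u_2=\ell-\rho\sigma_m(u_1)$, so $(u_1,u_2)$ has density $\pi(u_1,u_2+\rho\sigma_m(u_1))$. The true gradient of the neuron's readout is
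$$c_1\sigma_m'(u_1)z_1+\sigma_m'(u_2)z_2-\rho\,\sigma_m'(u_1)\sigma_m'(u_2)z_1.$$
Pair it with (18) and take expectations. Substituting $s=\sigma_m(u_1)$ in the first and third terms, and letting $m\to\infty$, gives
$$\begin{aligned}I_{\rm smooth}=OSO^\top&+c_1\int_0^1\!\!\int\pi(0,\ell)\,\langle z_1,g(0,\ell-\rho s)\rangle\,d\ell\,ds\\&+\int\pi(u,\rho\mathbf 1\{u>0\})\,\langle z_2,g(u,0)\rangle\,du-p_1q\,\langle z_1,g(0,0)\rangle.\end{aligned}$$
Here $\langle z_1,g(0,0)\rangle=\sigma_0A^2(c_1-\lambda-\kappa\rho\sigma_0)$. Hence
$$\lim_{\tau\downarrow0}I_{\rm smooth}=\sigma_0\phi_0A\big(c_1(c_1-q)+\lambda+\kappa\rho\sigma_0q+o(1)\big).\tag{21}$$

**Choice of parameters.** As $\lambda\downarrow0$, the number $q$ has a positive limit. So we can fix $\lambda$ with $(1-q)\lambda<q^2/4$. Then choose $c_1\in(0,q)$ such that
$$(1-q)\lambda<c_1(q-c_1)<\lambda.$$
For large $A$, (20) is negative and (21) is positive. Thus $I<0<I_{\rm smooth}$ for all small $\tau$.

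**Divergence.** Suppose that $y>f^0$ and $r^0,\dots,r^{k-1}>0$. The case $y<f^0$ is symmetric.

Wherever both $g_b^\pm$ are positive, $\bar\Psi^k=0$. The $\mu_b$-measure of the remaining set tends to zero with $\tau$. On that set, Lemma A.2(i) gives $|\bar\Psi^k|=O(R^k)$, uniformly in $k$, $\eta$ and $\tau$. For small $\tau$ we therefore have $|H^k|\le|I|R^k/2$, and so
$$y-F^k\ge d_k:=y-f^0+|I|R^k/2>0.$$
Thus $r^k\ge\eta d_k>0$ and $d_{k+1}\ge(1+\eta|I|/2)\,d_k$. Induction on $k$ completes the proof. ∎
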